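# Unions of Parabolic Sets for Exact Reachability Analysis of Linear Time-Invariant Systems with Integral Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an exact description of the set reachable from a paraboloid by a linear time-invariant system under an integral quadratic constraint. The constraint is imposed at every instant and is strictly concave in the disturbance. The reachable set is a union of convex sets, each an intersection of paraboloids generated by Riccati equations with jumps. The number of real parameters in the union grows at most linearly with the horizon, and no topological assumption is needed.

For a positive definite initial paraboloid, we determine when the single intersection of Rousse, Garoche and Henrion is exact for all inputs and affine terms, and we obtain convergent finite unions. In a two-state example, that intersection is too large by a factor exponential in time, although their assumptions hold at all states of nonnegative energy. The same example shows that our construction needs linearly many jumps.

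## 1. Introduction

We study the states that a Linear Time-Invariant (LTI) system can reach when its disturbance obeys an Integral Quadratic Constraint (IQC) [3] at all times. The running value of the integral is treated as an additional state, the energy, which must stay nonnegative.

Rousse, Garoche and Henrion [1] enclose the reachable set in paraboloids whose coefficients solve a scaled Differential Riccati Equation (DRE). Their main result [1, Theorem 3] states that the intersection over all scalings is exact, under two assumptions on the boundary of that intersection.

These assumptions cannot simply be deleted. A scaled paraboloid also contains the common endpoint of any two trajectories that satisfy the constraint *on average*, and that endpoint may be unreachable. We remove this defect by adding a square $|C_kx-\xi_k|^2$ to the paraboloid at fixed instants. We then intersect over the scalings and take the union over $\xi$.

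**Related work.** Exact descriptions by ellipsoids are known for bounded inputs [4]. Riccati methods for a constraint imposed at the final time appear in [5, 6, 7], and outer bounds from dissipation inequalities in [8]. The closest results are [1] and its conference version [2], from which we take the model and the scaled DRE. We know of no later work that removes their assumptions.

Multipliers are lossless in several infinite-horizon problems [9, 10]. Those results concern stability and gains, and do not describe the set reached at a given time.

Several of our tools adapt known ideas:

- Branching only along the nonconvex directions of a quadratic problem is used by Vavasis [11].
- Riccati equations with jumps occur in sampled-data filtering [12].
- Averaging trajectories is the covariance view of linear-quadratic duality [13], and rotating worst-case trajectories appear in [10].
- Our bound on scalings in Section 5 follows the usual approach to multipliers of first-order state constraints [14].

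**Contributions.** Throughout, the IQC is strictly concave in the disturbance, as in [1].

- We represent the reachable set exactly for every such system, every initial paraboloid and every horizon (Theorem 2).
- For a positive definite initial paraboloid, one Riccati integration decides whether the formula of [1] holds for all inputs and affine terms (Theorem 3).
- For the same initial sets, unions of $O(\varepsilon^{-\kappa/2})$ convex pieces converge to the reachable set, where $\kappa$ is the dimension of $\xi$. The error is $O(\varepsilon)$ if the maximal initial energy is positive and the IQC integrand can always be made nonnegative (Theorem 4).
- In an explicit example, exactness requires a number of jumps proportional to the horizon (Theorem 5). This example refutes [1, Theorem 3] when its hypotheses and conclusion are read on states of nonnegative energy (Property 8).

**Outline.** Section 2 constructs the paraboloids and Section 3 proves exactness. Section 4 passes to finite unions, and Section 5 treats the example.

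### 1.1. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the $L_2$ norm. We set $\mathcal Z_+=\mathbb R^n\times[0,\infty)$. The letter $c$ denotes positive constants that may change from line to line.

### 1.2. System

Let $u$ be a given continuous input, and let $w_1\in L_2([0,t];\mathbb R^m)$, $m\ge1$, be the disturbance. The system of [1] is

$$
\dot x=A_1x+B_1w_1+B_uu,\qquad
\dot x_q=\begin{bmatrix}x\\u\\w_1\end{bmatrix}^{\top}
\begin{bmatrix}M_x&M_{xu}&M_{xw}\\M_{xu}^\top&M_u&M_{uw}\\M_{xw}^\top&M_{uw}^\top&M_w\end{bmatrix}
\begin{bmatrix}x\\u\\w_1\end{bmatrix},\tag{1}
$$

with $M_w\prec0$ and the constraint $x_q(s)\ge0$ for all $s\in[0,t]$. The substitution
$$w_1=(-M_w)^{-1/2}w-M_w^{-1}(M_{xw}^\top x+M_{uw}^\top u)$$
brings it to the form

$$
\dot x=Ax+Bw+b(s),\qquad \dot x_q=\ell(s,x)-|w|^2,\qquad
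\ell(s,x)=x^\top Qx+2a(s)^\top x+a_0(s).\tag{2}
$$

The functions $a,a_0,b$ are continuous. The matrices $A,B,Q$ depend only on $A_1,B_1,M_x,M_{xw},M_w$. We denote by $\mathcal C$ the controllable subspace of $(A,B)$.

### 1.3. Paraboloids

**Definition 1 (Paraboloid).** The paraboloid of $p(x)=x^\top Ex-2f^\top x+g$ is the set $\{(x,x_q):p(x)+x_q\le0\}$. The symmetric matrix $E$ may be indefinite.

The initial set $\mathcal P_0$ is the paraboloid of a function $p_0$ with coefficients $(E_0,f_0,g_0)$. We write $\mathcal P_0^\varepsilon$ for the paraboloid of $p_0-\varepsilon$. For $t>0$, the *reachable set* $\mathcal R(\mathcal P_0,t)$ consists of the endpoints of the constrained trajectories that start in $\mathcal P_0$. We call $u,B_u,M_{xu},M_{uw},M_u,f_0,g_0$ the *affine data*.

A *path* is an element $v=(x(0),w)$ of the Hilbert space $H=\mathbb R^n\times L_2([0,t];\mathbb R^m)$. Its state $x(\cdot)$ solves (2), and its *energy* is

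$$
J(s;v)=-p_0(x(0))+\int_0^s\big(\ell(\tau,x)-|w|^2\big)\,d\tau .
$$

The path is *admissible* if $J(\cdot\,;v)\ge0$ on $[0,t]$. Along a trajectory from $\mathcal P_0$, the difference $J-x_q$ is a nonnegative constant.

### 1.4. Problem Statement

**Problem 1.** Represent $\mathcal R(\mathcal P_0,t)$ exactly by paraboloids generated by Riccati equations, with no further assumption.

**Problem 2.** Decide when the single intersection of [1] is exact for all affine data.

**Problem 3.** Approximate $\mathcal R(\mathcal P_0,t)$ by finitely many convex sets, with an error bound.

Theorem 2 solves Problem 1. Theorems 3 and 4 address the other two for $E_0\succ0$.

## 2. Overapproximation with Paraboloids

This section adds jumps to the paraboloids of [1], proves that the resulting family covers the reachable set, and studies its domain of definition.

**Definition 2 (Cuts).** A *schedule* consists of instants $0=t_0<t_1<\cdots$, finitely many in each bounded interval, and matrices $C_k$ with $n$ columns. The matrix $C_0$ may be empty. Let $\kappa$ be the total number of rows of the $C_k$ with $t_k\le t$. For $\xi=(\xi_k)\in\mathbb R^\kappa$, set

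$$
J_\xi(s;v)=J(s;v)-\sum_{t_k\le s}|C_kx(t_k)-\xi_k|^2 .
$$

A *scaling* is a pair $(\gamma_0,\gamma)$ with $\gamma_0\ge1$ and $0\le\gamma\in L_2([0,t])$. We associate with it the weight $\lambda(s)=\exp\int_s^t\gamma$.

**Definition 3 (Time-varying paraboloid).** Given $\xi$ and a scaling, let $P(s)$ be the paraboloid of $p(s,x)=x^\top E(s)x-2f(s)^\top x+g(s)$, where

$$
p(0,x)=\gamma_0\big(p_0(x)+|C_0x-\xi_0|^2\big),\qquad
p(t_k,x)=p(t_k^-,x)+|C_kx-\xi_k|^2\quad(k\ge1),
$$

and, between cuts,

$$
\begin{aligned}
\dot E&=-EA-A^\top E-Q-EBB^\top E+\gamma E,\\
\dot f&=-(A+BB^\top E)^\top f+Eb+a+\gamma f,\\
\dot g&=2b^\top f-|B^\top f|^2-a_0+\gamma g.
\end{aligned}\tag{3}
$$

The scaling is *regular* if $E$ exists and is bounded on $[0,t]$. Let $\Pi_\xi^\cap(t)$ be the intersection of the sets $P(t)$ over all regular scalings, and let

$$
\mathcal U(t)=\bigcup_{\xi\in\mathbb R^\kappa}\Pi_\xi^\cap(t)\cap\mathcal Z_+ .
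$$

Without cuts, (3) is equation (13) of [1], and we recover the intersection $\Pi^\cap(t)$ studied there. The matrix $E$ does not depend on $\xi$. We write $\bar E$ for the unscaled solution, with $\gamma_0=1$ and $\gamma=0$.

Put $w^*=B^\top(Ex-f)$, and define the Lagrangian

$$
L(v)=J_\xi(t;v)+(\gamma_0-1)\lambda(0)J_\xi(0;v)+\int_0^t\gamma\lambda\,J_\xi(s;v)\,ds .
$$

**Property 1.** For every regular scaling and every path,

$$
L(v)=-p(t,x(t))-\int_0^t\lambda\,|w-w^*|^2\,ds.\tag{4}
$$

In particular, $-p(t,x)$ is the maximum of $L$ over the paths ending at $x$.

*Proof.* The function $h(s)=p(s,x(s))+J_\xi(s;v)$ is continuous across cuts, and $h(0)=(1-\gamma_0)J_\xi(0;v)$. By (3),
$$\dot h=\gamma(h-J_\xi)-|w-w^*|^2 .$$
Multiplying by $\lambda$ and integrating gives (4). The maximum is attained by integrating the feedback $w=w^*$ backward from $x$. ∎

Let $J^{\rm h}(s;\cdot)$ be the quadratic part of $J_\xi(s;\cdot)$. It is evaluated on *homogeneous* paths, those with $\dot x=Ax+Bw$. Applying (4) on $[0,s]$, with no scaling and no affine terms, gives

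$$
J^{\rm h}(s;v)=-x(s)^\top\bar E(s)x(s)-\int_0^s|w-B^\top\bar Ex|^2\tag{5}
$$

as long as $\bar E$ exists.

**Property 2.** Let two paths $v,\tilde v$ end at the same state $x$. Suppose that $\bar J=\frac12\big(J_\xi(\cdot\,;v)+J_\xi(\cdot\,;\tilde v)\big)$ is nonnegative on $[0,t]$. Then $(x,x_q)\in\Pi_\xi^\cap(t)$ for all $x_q\le\bar J(t)$.

*Proof.* For every regular scaling, $-p(t,x)\ge\frac12(L(v)+L(\tilde v))\ge\bar J(t)$. ∎

**Theorem 1 (Overapproximation).** For every schedule, $\mathcal R(\mathcal P_0,t)\subseteq\mathcal U(t)$.

*Proof.* Given an admissible path $v$, take $\xi_k=C_kx(t_k)$, so that $J_\xi=J$ along $v$. Apply Property 2 with $\tilde v=v$. ∎

### 2.1. Domain of definition

**Definition 4.** A schedule is *convexifying* on $[0,t]$ if $\bar E$ exists on $[0,t]$ and $x^\top\bar E(s)x\ge0$ for all $x\in\mathcal C$ and $s\in[0,t]$.

**Property 3.** The matrix $E$ is bounded above, and it can escape only if its restriction to $\mathcal C$ is unbounded below. For a convexifying schedule, every scaling is regular. If $\bar E\succ0$ on $[0,t]$, then $E\succ0$ on $[0,t]$.

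*Proof.* Along $\dot y=Ay$, we have between cuts

$$
\tfrac{d}{ds}\big(\lambda\,y^\top Ey\big)\le-\lambda\,y^\top Qy,\tag{6}
$$

which gives the upper bound. In a basis adapted to $\mathcal C\oplus\mathcal C^\perp$, the block $E_{11}$ solves its own DRE. The blocks $E_{12}$ and $E_{22}$ then solve linear equations in succession. This proves the first sentence.

The difference $\Delta=E-\bar E$ has no jumps, starts at $(\gamma_0-1)\bar E(0)$, and satisfies

$$
\dot\Delta=-\Delta F-F^\top\Delta+\gamma\Delta+\gamma\bar E,\qquad F=A+\tfrac12BB^\top(E+\bar E).
$$

Since $F\mathcal C\subseteq\mathcal C$, variation of constants gives $\Delta\succeq0$ on $\mathcal C$, so $E$ cannot escape. If $\bar E\succ0$, the same argument gives $\Delta\succeq0$ on $\mathbb R^n$. ∎

## 3. Exact Reachable Set

We first construct a convexifying schedule (Section 3.1) and show that surplus energy can be spent exactly (Section 3.2). We then produce a path for each state in the overapproximation (Section 3.3). The main result follows in Section 3.4, and Section 3.5 treats the case without cuts.

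### 3.1. A periodic schedule

Let $r$ be the number of positive eigenvalues of $Q$, and $r_0$ the number of nonpositive eigenvalues of $E_0$. Choose $C\in\mathbb R^{r\times n}$ and $D\in\mathbb R^{r_0\times n}$ such that

$$
Q\preceq C^\top C,\qquad \hat E_0=E_0+D^\top D\succ0 .
$$

For a homogeneous path on $[0,s]$, put $y=Cx$ and $W=x(0)^\top\hat E_0x(0)+\|w\|^2$, with norms taken on $[0,s]$. There is a constant $\Lambda>0$, independent of $s$ and of the path, such that

$$
\|\dot y\|^2\le\Lambda^2\big(W+\|y\|^2\big).\tag{7}
$$

To see this, pass to the observable quotient $(A_o,B_o,C_o)$ and choose $G$ with $A_o-GC_o$ Hurwitz. The equation
$$\dot x_o=(A_o-GC_o)x_o+B_ow+Gy$$
bounds $\|x_o\|^2$ by $c(W+\|y\|^2)$. Since $\dot y=C_oA_ox_o+C_oB_ow$, (7) follows.

The *periodic schedule* is

$$
T_c=\frac1{2\Lambda},\qquad t_k=kT_c,\qquad
C_0=\begin{bmatrix}D\\ \sqrt{3T_c}\,C\end{bmatrix},\qquad C_k=\sqrt{3T_c}\,C\quad(k\ge1).
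$$

**Property 4.** For the periodic schedule, $\bar E(s)$ exists and is positive definite for all $s\ge0$.

*Proof.* For $\tau\ge t_k$,
$$|y(\tau)|^2\le2|y(t_k)|^2+2(\tau-t_k)\int_{t_k}^\tau|\dot y|^2 .$$
Integrate over each sampling interval in $[0,s]$ and sum. With $S=\sum_{t_k\le s}|y(t_k)|^2$, this gives

$$
\|y\|^2\le2T_cS+T_c^2\|\dot y\|^2\le2T_cS+\tfrac14\big(W+\|y\|^2\big).
$$

Hence $\|y\|^2\le3T_cS+\frac13W$, and

$$
J^{\rm h}(s;v)\le-W+\|y\|^2-3T_cS\le-\tfrac23W .
$$

Apply (5) to the path with $w=B^\top\bar Ex$ that ends at a given $x\ne0$. We obtain $x^\top\bar E(s)x\ge\frac23W>0$ as long as $\bar E$ exists. Property 3 excludes an escape. ∎

### 3.2. States below a reachable state

Section 3.5 of [1] spends surplus energy through a limiting argument. The following version keeps the final time and state fixed.

**Property 5.** For $t>0$,
$$
\mathcal R(\mathcal P_0,t)=\{(x(t),x_q):\ v\text{ admissible},\ 0\le x_q\le J(t;v)\}.
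$$

*Proof.* The inclusion $\subseteq$ and the case $x_q=J(t;v)$ are immediate. Let $0\le x_q<J(t;v)$. Choose $K>0$ such that $|\ell(s,y)|\le K^2$ whenever $|y-x(s)|\le1$. Fix a unit vector $\nu\in\mathbb R^m$ and an interval $I=[t-\tau,t]$.

Lyapunov's theorem states that a finite nonatomic $\mathbb R^n$-valued measure has convex range [16, Theorem 5.5]. It provides a measurable $\sigma:I\to\{\pm1\}$ such that

$$
\omega=\sigma\,(|w|+K)\,\nu\,\mathbf 1_I\qquad\text{satisfies}\qquad\int_Ie^{A(t-s)}B\omega\,ds=0 .
$$

Replace $w$ by $w+\theta\omega$, where $1\le\theta\le\Theta=(\sqrt{J(t;v)}+1)/\|\omega\|$. This range is nonempty for small $\tau$, since $\|\omega\|\to0$.

The final state is unchanged, and the state moves by $O(\sqrt\tau)$ uniformly in $\theta$. Moreover, $|w+\theta\omega|\ge K$ on $I$. For small $\tau$, the new energy is therefore nonincreasing on $I$. It is unchanged before $I$.

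As $\tau\to0$, the final energy tends to $J(t;v)$ for $\theta=1$. For $\theta=\Theta$, it tends to $J(t;v)-(\sqrt{J(t;v)}+1)^2<0$. Hence, for small $\tau$, some $\theta$ gives final energy exactly $x_q$. That path is admissible by monotonicity on $I$. ∎

**Property 6.** If $E_0\succ0$, the admissible paths are bounded in $H$, the set $\mathcal R(\mathcal P_0,t)$ is compact, and $\bigcap_{\varepsilon>0}\mathcal R(\mathcal P_0^\varepsilon,t)=\mathcal R(\mathcal P_0,t)$.

*Proof.* Admissibility gives $|x(0)|\le c$ and $\int_0^s|w|^2\le c+c\int_0^s|x|^2$. The dynamics give $|x(s)|^2\le c+c\int_0^s|w|^2$. Grönwall's inequality then bounds $x$ and $\|w\|$.

Weak convergence of a sequence in $H$ implies uniform convergence of the states. Each $J(s;\cdot)$ is therefore weakly sequentially upper semicontinuous. The remaining claims follow from Property 5 by extracting weakly convergent subsequences. ∎

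### 3.3. Past trajectory for states in the overapproximation

Define
$$
\mathcal R_\xi(\mathcal P_0,t)=\{(x(t),x_q):\ J_\xi(\cdot\,;v)\ge0\text{ on }[0,t],\ 0\le x_q\le J_\xi(t;v)\}.
$$
Since $J_\xi\le J$, Property 5 gives $\mathcal R_\xi(\mathcal P_0,t)\subseteq\mathcal R(\mathcal P_0,t)$.

We use the following theorem of the alternative [15]. If finitely many real concave functions on a convex set are never simultaneously positive, then some convex combination of them is nonpositive on that set.

**Lemma 1.** Let the schedule be convexifying on $[0,t]$, and let $\mathcal K\subset\mathcal Z_+$ be compact and convex. Assume that $\mathcal K$ is a single point, or that $\bar E\succeq0$ on $[0,t]$. If $\mathcal K$ meets $P(t)$ for every scaling with $\gamma_0=1$ and $\gamma$ bounded, then $\mathcal K$ meets $\mathcal R_\xi(\mathcal P_0,t)$.

*Proof.* The set $\mathcal D=\{(v,x_q):(x(t),x_q)\in\mathcal K\}$ is closed and convex. By (5), each $J_\xi(s;\cdot)$ is concave on $\mathcal D$. In the single-point case, this holds because the difference of two paths in $\mathcal D$ is homogeneous and vanishes at $t$, so its state stays in $\mathcal C$.

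For bounded measurable $\mu\ge0$, consider the continuous concave function on $\mathcal D$

$$
\phi_\mu(v,x_q)=J_\xi(t;v)-x_q+\int_0^t\mu(s)J_\xi(s;v)\,ds .
$$

It equals $L(v)-x_q$ for the scaling $\gamma_0=1$, $\gamma(s)=\mu(s)/(1+\int_s^t\mu)$. This scaling is regular by Property 3. The hypothesis and Property 1 give $\sup_{\mathcal D}\phi_\mu\ge0$.

A convex combination of functions $\phi_\mu$ is again of this form. By the theorem of the alternative, the closed convex sets $\{\phi_\mu\ge-\varepsilon\}\subseteq\mathcal D$, indexed by $\mu$ and $\varepsilon>0$, have the finite intersection property.

The set $\{\phi_0\ge-1\}$ is bounded. Indeed, $x(t)$ and $x_q$ are bounded on it, (4) bounds $\|w-w^*\|$, and backward integration of the closed loop then bounds $v$. By weak compactness, some $(v,x_q)\in\mathcal D$ satisfies $\phi_\mu(v,x_q)\ge0$ for all $\mu$.

Taking $\mu=0$ gives $J_\xi(t;v)\ge x_q\ge0$. Taking large multiples of indicator functions gives $J_\xi(\cdot\,;v)\ge0$ almost everywhere. By right continuity, this holds everywhere on $[0,t)$. ∎

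### 3.4. Exact Reachable Set

**Theorem 2 (Exact reachability, solution to Problem 1).** Consider any system (1) with $M_w\prec0$ and any initial paraboloid $\mathcal P_0$. With the periodic schedule, for every $t>0$,

$$
\boxed{\ \mathcal R(\mathcal P_0,t)=\bigcup_{\xi\in\mathbb R^\kappa}\Pi_\xi^\cap(t)\cap\mathcal Z_+,\qquad
\kappa=r_0+r\big(1+\lfloor t/T_c\rfloor\big).\ }
$$

No paraboloid of the family escapes, and each set $\Pi_\xi^\cap(t)\cap\mathcal Z_+$ is compact and convex.

More generally, every schedule that is convexifying on $[0,t]$ satisfies
$$\Pi_\xi^\cap(t)\cap\mathcal Z_+=\mathcal R_\xi(\mathcal P_0,t)\quad\text{for all }\xi,\qquad \mathcal U(t)=\mathcal R(\mathcal P_0,t).$$

*Proof.* Take a convexifying schedule. Property 2 gives $\mathcal R_\xi\subseteq\Pi_\xi^\cap(t)\cap\mathcal Z_+$. Lemma 1, applied to single points, gives the reverse inclusion. Hence $\mathcal U(t)\subseteq\mathcal R(\mathcal P_0,t)$, and Theorem 1 gives equality.

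By Properties 3 and 4, the periodic schedule is convexifying and all its matrices $E(t)$ are positive definite. Each set $P(t)\cap\mathcal Z_+$ is then compact and convex. ∎

The schedule depends on neither the horizon nor the affine data. For example, take $E_0\succ0$ and the gain constraint $\dot x_q=y^2-|w|^2$ with a scalar output $y=Cx$. One real parameter per period then suffices, whatever the number of states.

### 3.5. Exactness without cuts

**Theorem 3 (Solution to Problem 2).** Fix $A_1,B_1,M_x,M_{xw}$, $M_w\prec0$, $E_0\succ0$ and $t>0$, and use no cuts. The following are equivalent:

1. The unscaled solution $\bar E$ exists on $[0,t]$ and stays positive semidefinite on $\mathcal C$.
2. The equality $\mathcal R(\mathcal P_0,t)=\Pi^\cap(t)\cap\mathcal Z_+$ holds for all affine data, with inputs of any dimension.

*Proof.* Theorem 2 shows that 1 implies 2. Suppose that 1 fails.

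By Property 3 and continuity, there are $s_0\in(0,t)$ and $\hat x\in\mathcal C$ such that $\bar E$ exists on $[0,s_0]$ and $\hat x^\top\bar E(s_0)\hat x=-2$. Let $\hat v$ be a homogeneous path that reaches $\hat x$ at $s_0$ under $w=B^\top\bar Ex$, and is then steered to $0$ at time $t$. By (5), $J^{\rm h}(s_0;\hat v)=2$. Choose a polynomial $d$ with

$$
0\le J^{\rm h}(s;\hat v)+d(s)\le1\quad\text{on }[0,t].
$$

In particular, $d(s_0)\le-1$.

Let $\chi:\mathbb R\to\mathbb R^n$ be smooth, supported in $(0,1)$, and take all $2n$ signed coordinate vectors as values. Put $\alpha(s)=\rho\,\chi((s-s_0)/\tau)$, with $\rho>0$ and $0<\tau<t-s_0$. Take $f_0=0$, $g_0=-d(0)$ and

$$
\dot x=Ax+Bw,\qquad
\dot x_q=x^\top Qx-|w|^2+(\dot\alpha+A^\top\alpha)^\top x+\alpha^\top Bw+\dot d .
$$

This is a system (1) with the prescribed matrices and the smooth input $u=(\dot\alpha+A^\top\alpha,\ B^\top\alpha,\ \dot d,\ 1)$. Its energy is

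$$
J(s;v)=J^{\rm h}(s;v)+\alpha(s)^\top x(s)+d(s).
$$

The paths $\pm\hat v$ end at $0$ and have nonnegative mean energy. By Property 2, $(0,0)\in\Pi^\cap(t)$ for all $\rho$ and $\tau$.

We now choose $\rho$ and $\tau$ so that no path is admissible. Suppose that $v$ is admissible. The constants below do not depend on $v,\rho,\tau$.

Since $\alpha=0$ on $[0,s_0]$, Property 6 bounds $x(s_0)$ and $J(s_0;v)$. Moreover,
$$1\le J^{\rm h}(s_0;v)\le-x(s_0)^\top\bar E(s_0)x(s_0),$$
so some coordinate of $x(s_0)$ has modulus at least a constant $c_0>0$.

Let $I=[s_0,s_0+\tau]$ and $W_I=\int_I|w|^2$. On $I$ we have $|x|^2\le c(1+\tau W_I)$. Since $\alpha(s_0+\tau)=0$,
$$0\le J(s_0+\tau;v)\le c+c\tau(1+\tau W_I)-W_I .$$
Thus $W_I\le c$ for small $\tau$. It follows that $|x(s)-x(s_0)|\le c\sqrt\tau$ and $J^{\rm h}+d\le c$ on $I$.

Fix $\tau$ so small that $|x(s)-x(s_0)|\le c_0/2$ on $I$. By the choice of $\chi$, some $s\in I$ satisfies $J(s;v)\le c-\rho c_0/2$. For large $\rho$ this contradicts admissibility. Hence $\mathcal R(\mathcal P_0,t)$ is empty, and 2 fails. ∎

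Condition 1 always holds for short horizons. In [1, Example 1], it holds at all times when $E_0\ge2-\sqrt2$. When it fails, the formula may still be exact for particular affine data.

## 4. Implementation

We now restrict $\xi$ to a grid. The grid error amounts to a small change of initial energy, so we first bound the effect of such a change.

**Property 7.** Assume that $E_0\succ0$, that $J_*=-\min p_0>0$, and that $\ell\ge0$ everywhere. For small $\varepsilon>0$, every point of $\mathcal R(\mathcal P_0^\varepsilon,t)$ lies within $O(\varepsilon)$ of $\mathcal R(\mathcal P_0^{-\varepsilon},t)$.

The function $\ell$ is the maximum of the IQC integrand over the disturbance. It is nonnegative, in particular, when the $(x,u)$ block of the matrix in (1) is positive semidefinite.

*Proof.* Write $p_0(x)=(x-x_c)^\top E_0(x-x_c)-J_*$. Let $v$ satisfy $\bar J=J(\cdot\,;v)+\varepsilon\ge0$, and put $\rho=(p_0(x(0))+J_*)^{1/2}$. Let $k(s)=\beta e^{\beta s}$, with $\beta\ge1$ chosen below. For $0<\theta\le1/k(t)$, define $v'$ by

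$$
x'(0)-x_c=(1-\theta)(x(0)-x_c),\qquad w'=(1-\theta k)w .
$$

Then $|x'(s)-x(s)|\le c\theta\big(\rho+\int_0^sk|w|\big)$, with $c$ independent of $\beta$.

The nonnegative quadratic function $\ell(s,\cdot)$ is convex and satisfies $|\nabla\ell|\le c\sqrt\ell$. Fix $s$ and put $I(\tau)=\int_\tau^s\ell$, evaluated along $v$. Convexity, Fubini's theorem and the Cauchy–Schwarz inequality give the first line below, and Young's inequality gives the second:

$$
\begin{aligned}
\frac{J(s;v')-J(s;v)}\theta
&\ge\rho^2+\int_0^sk|w|^2-c\rho\sqrt{I(0)}-c\int_0^sk|w|\sqrt I\\
&\ge\tfrac12\rho^2+\tfrac12\int_0^sk|w|^2-c_1\Big(I(0)+\int_0^skI\Big).
\end{aligned}
$$

The constant $c_1$ is independent of $\beta$. Since $\bar J(\tau)\ge0$, we have $I(\tau)\le\bar J(s)+\int_\tau^s|w|^2$. Therefore

$$
I(0)+\int_0^skI\le e^{\beta t}\bar J(s)+\frac1\beta\int_0^sk|w|^2 .
$$

Take $\beta=\max(1,4c_1)$. Since $\ell\ge0$, we also have $\rho^2+\int_0^s|w|^2\ge J_*-\bar J(s)$. With $c_2=\frac14+c_1e^{\beta t}$, these inequalities yield

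$$
J(s;v')\ge(1-c_2\theta)\bar J(s)-\varepsilon+\theta J_*/4 .
$$

For $\theta=8\varepsilon/J_*$ and small $\varepsilon$, we obtain $J(\cdot\,;v')-\varepsilon\ge(1-c_2\theta)\bar J\ge0$. By Property 5, $(x'(t),(1-c_2\theta)x_q)\in\mathcal R(\mathcal P_0^{-\varepsilon},t)$ whenever $0\le x_q\le\bar J(t)$. By Property 6, this point lies within $O(\varepsilon)$ of $(x(t),x_q)$. ∎

Use the periodic schedule and assume $\kappa\ge1$, since otherwise no grid is needed. For $0<\varepsilon\le1$, put $\delta=2\sqrt{\varepsilon/\kappa}$ and

$$
\mathcal I_\varepsilon=\bigcup_{\xi\in\delta\mathbb Z^\kappa}\mathcal R_\xi(\mathcal P_0,t),\qquad
\mathcal O_\varepsilon=\bigcup_{\xi\in\delta\mathbb Z^\kappa}\mathcal R_\xi(\mathcal P_0^\varepsilon,t).
$$

By Theorem 2, each term is a convex intersection of paraboloids with $\mathcal Z_+$.

**Theorem 4 (Solution to Problem 3).** Let $E_0\succ0$. Each of these unions has $O(\varepsilon^{-\kappa/2})$ nonempty terms, and

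$$
\mathcal R(\mathcal P_0^{-\varepsilon},t)\subseteq\mathcal I_\varepsilon\subseteq\mathcal R(\mathcal P_0,t)\subseteq\mathcal O_\varepsilon\subseteq\mathcal R(\mathcal P_0^\varepsilon,t).
$$

Moreover:

1. Every neighborhood of $\mathcal R(\mathcal P_0,t)$ contains $\mathcal O_\varepsilon$ for small $\varepsilon$.
2. If $\ell\ge0$ and $\min p_0<0$, the Hausdorff distance between $\mathcal I_\varepsilon$ and $\mathcal O_\varepsilon$ is $O(\varepsilon)$ as $\varepsilon\to0$.
3. If a compact convex set $\mathcal K\subset\mathcal Z_+$ misses $\mathcal O_\varepsilon$, then $O(\varepsilon^{-\kappa/2})$ paraboloids generated by (3) cover $\mathcal R(\mathcal P_0,t)$ and miss $\mathcal K$.

The constants depend on the system, the schedule, $\mathcal P_0$ and $t$.

*Proof.* A nonempty term requires $\sum_k|C_kx(t_k)-\xi_k|^2\le J(t;v)+1$ for some path admissible for $\mathcal P_0^1$. By Property 6, this confines $\xi$ to a fixed bounded set, which gives the count.

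For any path, rounding $(C_kx(t_k))_k$ to the grid gives a $\xi$ with $J_\xi\ge J-\kappa\delta^2/4=J-\varepsilon$. Together with $J_\xi\le J$ and Property 5, this proves the inclusions.

Claims 1 and 2 follow from Properties 6 and 7. For claim 3, Lemma 1 provides, for each nonempty term of $\mathcal O_\varepsilon$, one paraboloid that contains it and misses $\mathcal K$. ∎

## 5. Example

Consider (2) with $a=b=0$, $a_0=0$ and

$$
A=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\quad B=I,\quad
Q=\begin{bmatrix}1&-1\\-1&4\end{bmatrix},\quad
E_0=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad f_0=0,\quad g_0=-1.\tag{8}
$$

The matrix $A$ is Hurwitz and $Q\succ0$. With $R=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, direct computation gives

$$
E_0A+A^\top E_0+Q+E_0^2=2E_0,\qquad A+E_0=I+R,\qquad x^\top(Q-E_0^2)x=-2x_1x_2.\tag{9}
$$

The dilation $D_\theta(x,x_q)=(\theta x,\theta^2x_q)$ maps constrained trajectories to constrained trajectories.

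### 5.1. The number of cuts

**Theorem 5.** For system (8), there are $\eta>0$ and $c_*\in(0,1)$ with the following property. For every $t>0$ and every schedule with $N$ instants in $(0,t)$,

$$
D_\theta\mathcal R(\mathcal P_0,t)\subseteq\mathcal U(t)\qquad\text{for }0<\theta\le c_*^{N+1}e^{\eta t}.
$$

In particular, $\Pi^\cap(t)$ contains the reachable set dilated by $c_*e^{\eta t}$. Exactness at time $t$ requires $N+1\ge\eta t/\ln(1/c_*)$, whatever the matrices $C_k$.

*Proof.* Let $V(x,x_q)=x^\top E_0x+x_q$, so that $\mathcal P_0=\{V\le1\}$.

*Step 1: growth of one trajectory.* By (9),
$$\dot V=2V-2x_q-|w-E_0x|^2\le2V .$$
The maximum of $V$ on the compact set $\mathcal R(\mathcal P_0,1)$ is thus at most $e^2$. Equality would force $x_q\equiv0$, $w=E_0x$ and $x(0)\ne0$. By (9), $x_1x_2$ would then vanish along a nonzero solution of $\dot x=(I+R)x$. This is impossible, because such a solution rotates.

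Write the maximum as $e^{2-2\eta}$, with $\eta>0$. By homogeneity and time invariance, every constrained trajectory $z$ satisfies

$$
V(z(s+T))\le e^{2\eta}e^{(2-2\eta)T}V(z(s)).\tag{10}
$$

*Step 2: growth of a pair.* A *pair* $Z=(x,\tilde x,q)$ consists of two copies of the linear system sharing an energy $q\ge0$. This energy evolves at the mean of the two energy rates, and may also be lowered at will. Put
$$V(Z)=\tfrac12\big(x^\top E_0x+\tilde x^\top E_0\tilde x\big)+q,$$
and identify $(x,x_q)$ with $(x,x,x_q)$.

There are $T_1,c_1>0$ such that any $Z$ can be driven in time $T_1$ to any $Z'$ with $V(Z')\le c_1V(Z)$. To see this, normalize $V(Z)=1$ and apply zero disturbances for a time $T_1-1\ge1$. Since $Q\succ0$, the energy is then at least a constant $c_0>0$. Since $A$ is Hurwitz, both states are uniformly small when $T_1$ is large. Now move them to their targets along straight segments in unit time. For large $T_1$ and small $c_1\le c_0/2$, this costs at most $c_0/2$. Finally, discard the surplus energy.

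Next, take $\tilde x=Rx$ and apply the feedback $E_0$ to both copies. By (9), the relation $\tilde x=Rx$ persists and the two energy rates cancel. With $q=0$, the quantity $V(Z)=\frac32|x|^2$ grows exactly like $e^{2s}$.

Insert this motion between two transfers. In any time $T\ge2T_1$, a pair can then join $z\in\mathcal Z_+$ to any $z'\in\mathcal Z_+$ such that

$$
V(z')\le c_1^2e^{2T-4T_1}V(z).\tag{11}
$$

*Step 3: concatenation.* Let $c_*=\min(c_1e^{-2T_1-\eta},e^{-2\eta T_1})$, and let $z$ be a constrained trajectory from $\mathcal P_0$. The cuts divide $[0,t]$ into $N+1$ intervals. On such an interval $[s,s+T]$, a pair can join $D_\theta z(s)$ to $D_{\theta'}z(s+T)$, where
$$\theta'=\theta\max(1,c_*e^{\eta T}).$$
If the maximum is $1$, both copies follow $D_\theta z$. Otherwise $T>2T_1$, and (10) implies (11).

Concatenation gives a pair from $z(0)$ to $D_\Theta z(t)$, where $\Theta\ge c_*^{N+1}e^{\eta t}$ does not depend on $z$. Its two paths agree at every cut and at $t$. Property 2, with $\xi_k=C_kx(t_k)$, gives $D_\Theta z(t)\in\mathcal U(t)$. Smaller factors follow because $D_\theta\mathcal R\subseteq\mathcal R$ for $\theta\le1$.

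The maximum of $V$ on $\mathcal R(\mathcal P_0,t)$ is finite and positive. Exactness therefore forces $c_*^{N+1}e^{\eta t}\le1$. ∎

### 5.2. The topological assumptions

From now on there are no cuts. When $E$ escapes exactly at $t$, the paraboloid is prolonged in [1] by
$$P(t)=\{(x,x_q):\lim_{s\uparrow t}p(s,x)+x_q\le0\}.$$
On $\mathcal Z_+$, Assumptions 1 and 2 of [1] follow from these two statements:

- **(A1)** Every $z\in\partial\Pi^\cap(t)\cap\mathcal Z_+$ lies on $\partial P(t)$ for a scaling that is regular or escapes exactly at $t$.
- **(A2)** Every such $z$ is a limit of boundary points of regular paraboloids.

**Remark.** The assumptions and the theorem are printed in [1] without the restriction to $\mathcal Z_+$. The conclusion needs this restriction, and is announced with it in Section 3.3 of [1].

The restriction is also natural for (A1), because no regular paraboloid touches $\Pi^\cap(t)$ at a state with $x_q<0$. Such contact would give $p(t,x)>0$. A short pulse added to $\gamma$ just before $t$ would then nearly double $p(t,x)$ and exclude the state.

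Let $\mathcal G_\Gamma$ be the set of scalings with $\gamma_0\le\Gamma$ and $\gamma\le\Gamma$. It is sequentially compact for weak-* convergence of $\gamma$. In example (8), $f=0$ and $g\le-1$. By (6), $E$ is uniformly bounded above on $\mathcal G_\Gamma$.

**Lemma 2.** For system (8), there is $\Gamma_*$ with the following property. Let $\Sigma\succ0$ and $x_q\ge0$. If a bounded regular scaling satisfies
$$\operatorname{tr}(E(t)\Sigma)+g(t)+x_q\ge0,\tag{12}$$
then so does a regular scaling in $\mathcal G_{\Gamma_*}$.

*Proof.* For $2\times2$ matrices $X,Y$, put

$$
\varphi=\langle X,QX\rangle-|Y|^2,\qquad
\psi=2\langle QX,AX+Y\rangle+2\langle Y,A^\top Y+QX\rangle .
$$

Since $Q\succ0$, we can choose $\Gamma_*\ge1$ such that $Q\prec\Gamma_*^2E_0^2$ and such that $\varphi=0$ implies $\psi\le2\Gamma_*|Y|^2$.

Take $\Gamma>\Gamma_*$ such that $\mathcal G_\Gamma$ contains the given scaling. For $\theta>0$, let $m(\theta)$ be the supremum of $\theta\operatorname{tr}(E(t)\Sigma)+g(t)$ over the regular scalings in $\mathcal G_\Gamma$.

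This supremum is attained. Along a maximizing sequence, $E(t)$ is bounded because $\Sigma\succ0$. Integrating (6) backward bounds $E$ on all of $[0,t]$. The Arzelà–Ascoli theorem and weak-* compactness then give a regular limit.

The function $m$ is finite and convex, hence continuous, and $m(\theta)\le c\theta-1$. If $m(1)\le0$, take $\theta=1$. Otherwise take $\theta\in(0,1)$ with $m(\theta)=0$. In both cases a maximizer satisfies (12). We show that it lies in $\mathcal G_{\Gamma_*}$.

Let $X$ solve $\dot X=(A+E)X$ with $X(t)=(\theta\Sigma)^{1/2}$. Put $Y=EX$ and $\pi=\langle X,Y\rangle+g$. Then $\dot Y=-A^\top Y-QX+\gamma Y$, and

$$
\tfrac d{ds}(\lambda\pi)=-\lambda\varphi,\qquad
\dot\varphi=\psi-2\gamma|Y|^2,\qquad \pi(t)=m(\theta)\le0 .
$$

Since $X$ is invertible, $\varphi=0$ implies $Y\ne0$.

Regularity persists under small changes of the scaling. Linearizing (3), the first variation of the objective is

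$$
\lambda(0)\pi(0)\frac{\delta\gamma_0}{\gamma_0}+\int_0^t\lambda\pi\,\delta\gamma .
$$

Hence, almost everywhere, $\gamma=\Gamma$ on $\{\pi>0\}$ and $\gamma=0$ on $\{\pi<0\}$. Likewise, $\gamma_0=\Gamma$ if $\pi(0)>0$, and $\gamma_0=1$ if $\pi(0)<0$.

Suppose that $\lambda\pi$ has a positive maximum, necessarily at some $s<t$.

- If $s=0$, then $E(0)=\Gamma E_0$, so $\varphi(0)<0$.
- If $s>0$, then $\varphi(s)=0$ and $\gamma=\Gamma$ near $s$, so $\dot\varphi<0$ near $s$.

In either case $\lambda\pi$ increases just after $s$, a contradiction. Thus $\pi\le0$ on $[0,t]$.

At each zero of $\pi$ in $(0,t)$, the function $\lambda\pi$ is maximal, so $\varphi=0$. The derivative of the Lipschitz function $\varphi$ vanishes almost everywhere on its zero set. Therefore $\gamma=\psi/(2|Y|^2)\le\Gamma_*$ almost everywhere on $\{\pi=0\}$.

Finally, if $\gamma_0>1$, then $\pi(0)=0$. This gives $\varphi(0)\ge0$, and so $\gamma_0\le\Gamma_*$. ∎

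**Property 8.** System (8) satisfies (A1) and (A2) for every $t>0$, whereas $\Pi^\cap(t)\cap\mathcal Z_+\ne\mathcal R(\mathcal P_0,t)$ for all large $t$. Including the prolonged paraboloids in the intersection does not change it.

*Proof.* The inequality of the two sets follows from Theorem 5 with $N=0$.

For any scaling, let $U(x)$ be the supremum of $L$ over the paths ending at $x$. Integration by parts gives the first equality below. If $E$ exists on $[0,s]$, the computation of Property 1 gives the second:

$$
L(v)=\gamma_0\lambda(0)J(0;v)+\int_0^t\lambda\dot J
=-\lambda(s)p(s,x(s))-\int_0^s\lambda|w-w^*|^2+\int_s^t\lambda\dot J.\tag{13}
$$

We establish three facts.

*(a) If $E$ exists on $[0,t)$, then $p(s,x)\to-U(x)$ as $s\uparrow t$. Thus $P(t)=\{x_q\le U(x)\}$.*

By (13), the maximum of $L$ over the paths that rest at $x$ on $[s,t]$ is $-\lambda(s)p(s,x)+O(t-s)$. Since $B=I$, paths that are constant near $t$ are dense among those ending at $x$. These maxima therefore increase to $U(x)$.

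*(b) If $U$ is finite at one point, then $E$ exists on $[0,t)$. If $U$ is finite everywhere, the scaling is regular.*

Finiteness at one point makes the quadratic part of $L$ nonpositive on $H_0=\{v:x(t)=0\}$. Test it on the path that reaches $y$ at time $s$ under $w=w^*$ and then moves straight to $0$. By (13), $y^\top E(s)y\ge-c|y|^2/(t-s)$, which excludes an escape before $t$. If $U$ is finite everywhere, (a) shows that $E(s)$ has a finite limit at $t$.

*(c) Every $(x,x_q)\in\Pi^\cap(t)$ satisfies $x_q\le U(x)$.*

We may assume $U(x)<\infty$. By (9), the scaling $(1,2)$ is regular, with $E\equiv E_0$. By (4), its Lagrangian $L_1$ is strongly concave on $H_0$.

The first expression in (13) is linear in $(\gamma_0\lambda(0),\lambda)$, and these parameters range over a convex set. Hence $L_\alpha=(1-\alpha)L+\alpha L_1$ is the Lagrangian of a scaling. For $0<\alpha<1$, it is strongly concave on $H_0$, so that scaling is regular by (b). It follows that
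$$x_q\le(1-\alpha)U(x)+\alpha U_1(x),$$
where $U_1$ is the finite supremum associated with $L_1$. Letting $\alpha\to0$ proves (c).

Facts (a) and (c) show that every prolonged paraboloid contains $\Pi^\cap(t)$.

Now let $z=(x,x_q)\in\partial\Pi^\cap(t)\cap\mathcal Z_+$. The set $\Pi^\cap(t)$ is closed, so it contains $z$. Choose points $z_j=(x_j,x_{q,j})\to z$ outside it. Raising $x_{q,j}$ to $0$ if necessary, we may assume $z_j\in\mathcal Z_+$.

Some regular paraboloid excludes $z_j$ and contains $z$, so its boundary meets the segment $[z,z_j]$. This proves (A2).

By truncating $\gamma$, we may take the scaling that excludes $z_j$ to be bounded. It satisfies (12) for $x_{q,j}$ and $\Sigma_j=x_jx_j^\top+\varepsilon_jI$, provided $\varepsilon_j\downarrow0$ fast enough. Lemma 2 and the upper bound on $E$ give regular scalings in $\mathcal G_{\Gamma_*}$ with

$$
-p_j(t,x_j)\le x_{q,j}+c\,\varepsilon_j .
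$$

Extract a weak-* limit of these scalings. The weights $\lambda_j$ then converge uniformly.

Given a path $v$ ending at $x$, translate its state by $x_j-x$ to obtain paths $v_j\to v$. For the limit scaling, (13) and Property 1 give
$$L(v)=\lim_jL_j(v_j)\le x_q .$$
Thus $U(x)\le x_q$, and (c) gives equality. By (b) and (a), $P(t)$ is defined, contains $z$, and contains no point directly above $z$. Hence $z\in\partial P(t)$, which proves (A1). ∎

## 6. Conclusion

For an IQC that is strictly concave in the disturbance and imposed at every instant, scalings alone cannot distinguish admissible trajectories from pairs that are admissible on average. The resulting error can grow exponentially with time. Periodic cuts remove it for every such system and every initial paraboloid. Within this construction, the linear growth of the number of cuts is optimal in order.

Our bound on the number of convex pieces is exponential in $\kappa$, and we have not tested the method numerically. Two questions remain open: how to find the smallest exact schedule for a given system, and how to extend the representation to several simultaneous IQCs.
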